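\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Convolutional Neural Associative Memories:\\
A Short Proof of Noise Tolerance with Two Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory should restore a stored pattern even when a constant
fraction of its entries is corrupted. The main theorem of Karbasi, Salavati and
Shokrollahi (2014) states that a network of overlapping clusters does so whenever
a density evolution inequality holds. The standard proofs of such statements have
two stages. Differential equations or a tree approximation dispose of all but a
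small fraction of the errors, and an expansion argument disposes of the rest.

We replace both stages by one short lemma. The graph is revealed edge by edge, and
each of its two sides is given a clock. The product of the clocks is exactly the
fraction of unrevealed edges, and counting those edges from each side proves the
theorem. The original statement needs one correction: \emph{all} errors are
removed only if no neuron has degree two. We prove it under that condition, show
that the condition is necessary, and show that without it only a vanishing
fraction of the neurons stays noisy. A direct proof of the accompanying capacity
theorem is included.
\end{abstract}

\section{Introduction}
A neural associative memory is judged by how many patterns it holds and by how
much noise it can remove from a query. Networks in the style of \citet{hopfield}
store random patterns, but at most linearly many. Error correcting codes store
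exponentially many words, because the words are redundant. \citet{KSS} carried
this idea over to neural networks. They cover the $n$ neurons by overlapping
clusters, each of which can repair one error. A repair in one cluster may leave
another cluster with a single error, and so corrections spread through the
network.

Their main result \citep[Theorem~5]{KSS} says when this cascade removes a linear
number of random errors. Its published proof derives a recursion on a tree and
refers to the coding literature for the passage to a finite graph. It does not
treat the last $o(n)$ errors. This paper contributes the following.
\begin{itemize}
\item We give a complete proof from one observation: a fixed set of $j$ out of $N$
objects escapes a uniform draw with probability $1-j/N$. The only tools are the
inequalities of Markov and Chebyshev. There is no tree, iterated recursion,
differential equation or union bound over sets of neurons.
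\item We determine when the original conclusion is valid. Apart from trivial
cases, it holds if and only if there are no neurons of degree two.
\item For completeness, we also prove the capacity theorem
\citep[Theorem~6]{KSS}, with the optimal number of patterns and an explicit
condition on the start of the learning rule. This part is independent of the
rest.
\end{itemize}

Section~\ref{sec:related} compares our argument with earlier ones, and
Section~\ref{sec:model} fixes the model. The results on recall and capacity are
stated in Sections~\ref{sec:recall} and~\ref{sec:capacity}, and proved in
Section~\ref{sec:analysis}. The whole proof of the main theorem consists of
Sections~\ref{sec:clocks}, \ref{sec:prooflemma} and~\ref{sec:proofmain}.

\section{Related Work}\label{sec:related}
The recall procedure of \citet{KSS} is the peeling decoder for erasures, and the
threshold condition is due to \citet{LMSS}. They followed the residual degrees by
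a system of differential equations and finished with an expansion lemma.
\citet{darling} treated hypergraph cores by differential equations as well.

A second approach approximates the neighborhood of a vertex by a random tree and
iterates a recursion on it \citep{LMS,molloy,RU}. It too leaves a small linear
number of errors, which are excluded by summing over all small sets on which
peeling could stall. This two-stage scheme is still the one in use; see
\citet{walzer} and \citet[Appendix~A]{KPW}. One can instead exploit the doubly
exponential decay of the recursion \citep{lentmaier,JMT}, at the price of
controlling cycles in neighborhoods of growing depth.

The closest work to ours is the solution of the $k$-core problem for graphs by
\citet{JL}. They reveal a random matching during the peeling, give the half-edges
independent lifetimes, and compare two counts of half-edges at the stopping time.
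We borrow the exposure and the comparison of counts from them, and our
identity~\eqref{eq:product} is an exact, two-sided version of their
estimate~(5.1). Their proof uses an embedding in continuous time and uniform limit
theorems for death processes. To show that the core is empty, it then needs a
separate union bound over vertex sets (their Lemmas~5.1 and~5.3).

Our clocks are also discrete relatives of the change of variable by which
\citet{LMSS} solve their equations. Normalizing a count by a product to obtain a
martingale is a common device; see, for example, \citet{antunovic}. What we have
not seen elsewhere is the use of two such products, whose own product telescopes,
to obtain both the threshold and the removal of the last errors. With it, the
trajectory of the decoder need not be located, and the expansion stage shrinks to
the single inequality~\eqref{eq:gap}.

The obstruction caused by degree two is well known for codes \citep{OVZ,RU}. We
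record it because the statement of \citet{KSS} does not exclude it.

\section{Problem Formulation}\label{sec:model}
We use the model of \citet{KSS}. A pattern is a vector in $\mathcal{Q}^n$, where
$\mathcal{Q}=\{0,\dots,Q-1\}$ and $Q\ge2$. Each entry is held by a neuron. The
neurons are covered by overlapping clusters of sizes $n_1,\dots,n_L$, and the
restriction of a pattern to a cluster is a \emph{sub-pattern}.

\subsection{Learning Phase}
Cluster $\ell$ looks for \emph{dual vectors}, that is, vectors orthogonal to all
of its sub-patterns. At time $t$ it sees the sub-pattern $\xi_t$ of an independent,
uniformly drawn pattern of the dataset, computes $h_t=\langle\xi_t,w_t\rangle$, and
sets
\begin{equation}\label{eq:learn}
w_{t+1}=w_t-\alpha_t h_t\Big(\xi_t-\frac{h_tw_t}{\|w_t\|^2}\Big)
-\alpha_t\eta\,\Gamma(w_t,\theta_t).
\end{equation}
Here $\Gamma(w,\theta)$ keeps the entries of $w$ of absolute value at most $\theta$
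and sets the others to zero. The parameters are positive, with
$\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\theta_t=O(\alpha_t)$. This is
Algorithm~1 of \citet{KSS}, a sparse variant of the rule of \citet{oja}. We need it
only for the capacity theorem.

\subsection{Recall Phase}
Each neuron is initially \emph{noisy} with probability $p_e\in(0,1)$,
independently, and is otherwise \emph{correct}. The \emph{sequential peeling
algorithm} \citep[Algorithm~3]{KSS} visits the clusters cyclically until no further
change occurs. As in that paper, a visit obeys three rules.
\begin{itemize}
\item[(R1)] A correct neuron never becomes noisy.
\item[(R2)] A cluster with exactly one noisy neuron corrects it with probability
$P_c$.
\item[(R3)] A cluster with two or more noisy neurons changes nothing.
\end{itemize}
The pessimistic rule (R3) is used only in Proposition~\ref{prop:two}.

The \emph{contracted graph} joins each cluster to its neurons. It is drawn,
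independently of the noise, from the usual ensemble for two fixed polynomials
\[
\lambda(z)=\sum_{j\ge1}\lambda_jz^{j-1},\qquad
\rho(z)=\sum_{j\ge1}\rho_jz^{j-1}.
\]
A vertex of degree $j$ carries $j$ \emph{sockets}, each side has $M=\Theta(n)$
sockets, and the edges form a uniformly random matching between the two sides. The
fraction of neuron sockets that belong to neurons of degree $j$ tends to
$\lambda_j$, and likewise for clusters and $\rho_j$. Only degrees with a positive
coefficient occur.\footnote{For bounded degrees, the probability of having no
repeated edge is bounded away from zero \citep{mckay}. Hence
Theorem~\ref{th:main} also holds for a uniformly random simple graph with these
degrees.}

All limits are taken as $n\to\infty$. We write $o_P(a_n)$ for a quantity whose
ratio to $a_n$ tends to zero in probability.

\section{Recall Phase}\label{sec:recall}
We first describe a convenient order of peeling, for $P_c=1$, and then state the
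main theorem.

\subsection{Peeling with Two Clocks}\label{sec:clocks}
Reveal the noise first, and then the matching, one edge at a time. A socket is
\emph{free} until its edge is revealed. Let $N$ be the current number of free
sockets on either side. Start two \emph{clocks} at $x=y=1$, and make the following
moves for as long as possible, breaking ties by any fixed rule.
\begin{itemize}
\item[(X)] If a correct neuron has a free socket, multiply $x$ by $1-1/N$ and
reveal the partner of that socket.
\item[(Y)] Otherwise, if a cluster has exactly one free socket, multiply $y$ by
$1-1/N$, reveal the partner of that socket, and correct the neuron found there.
\end{itemize}
In both moves, given the past, the partner is uniform among the $N$ free sockets of
the opposite side. Each move takes $N$ to $N-1$ and multiplies one clock by
$(N-1)/N$. Therefore, at all times,
\begin{equation}\label{eq:product}
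xy=N/M.
\end{equation}

After each move, all revealed edges end at correct neurons. So the neuron found in
move (Y) is the only noisy one in its cluster. The sequential peeling algorithm
corrects every neuron that our process corrects: the first one it missed would end
up as the only error of a cluster, contrary to (R2). Consequently, \emph{the final
value of $N$ bounds the number of errors left by the algorithm}.

We follow two kinds of sets of sockets, which we call \emph{groups}. A neuron group
consists of all sockets of an initially noisy neuron, and its clock is $y$. A
cluster group is any set of at least two sockets of one cluster, and its clock is
$x$. A group is \emph{intact} if all its sockets are free. Put
\[
A_j=\#\{\text{intact neuron groups of size }j\},\qquad
B_j=\#\{\text{intact cluster groups of size }j\}.
\]
These counts behave as if each socket survived independently, with probability
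equal to its clock.

\begin{lemma}\label{lem:clock}
Let $Z$ be the final value of $A_j$ or $B_j$, let $Z^0$ be its initial value, and
let $u$ be the final value of its clock. With the convention $0/0=0$,
\[
\text{\rm(a)}\quad \E[Z/u^j]\le\E Z^0=O(M),\qquad\qquad
\text{\rm(b)}\quad Z=Z^0u^j+o_P(M).
\]
\end{lemma}

\subsection{Error Correction Guarantee}
\begin{theorem}\label{th:main}
Suppose that
\begin{equation}\label{eq:DE}
F(z):=p_e\,\lambda\big(1-P_c\,\rho(1-z)\big)<z\qquad\text{for all }z\in(0,p_e).
\end{equation}
Then the sequential peeling algorithm leaves $o_P(n)$ errors. If $\lambda_2=0$, it
corrects all errors with probability tending to one.
\end{theorem}

Two remarks relate this to the original statement. First, \eqref{eq:DE} is exactly
the hypothesis of \citet{KSS}. Letting $z\downarrow0$ in it gives
$\lambda(1-P_c)=0$, so the hypothesis itself forces
\begin{equation}\label{eq:forced}
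P_c=1\qquad\text{and}\qquad\lambda_1=0.
\end{equation}
Thus nothing was lost by taking $P_c=1$ above. Remark~\ref{rem:Pc} shows what the
proof gives for $P_c<1$. Second, the original claims complete correction without
assuming $\lambda_2=0$. That claim is false, unless every cluster is a single
neuron.

\begin{proposition}\label{prop:two}
If $\lambda_2>0$ and $\rho_1<1$, then the probability that some error is never
corrected is bounded away from zero for large $n$.
\end{proposition}

For example, $\lambda(z)=z$, $\rho(z)=z^5$, $P_c=1$ and $p_e=0.1$ give
$F(z)\le z/2$, and yet Proposition~\ref{prop:two} applies.

\section{Pattern Retrieval Capacity}\label{sec:capacity}
The capacity theorem of \citet{KSS} asks for exponentially many patterns of a given
rank whose dual vectors can be learned. For a cluster $\ell$, let $\Pi$ be the
orthogonal projection onto its space of dual vectors, and put
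$\delta=\eta\sqrt{n_\ell}\sum_t\alpha_t\theta_t<\infty$.

\begin{theorem}\label{th:cap}
Let $0<r<1$ and $1\le k=\lfloor rn\rfloor<\min_\ell n_\ell$. The largest size of a
dataset of rank $k$ in $\mathcal{Q}^n$ is $Q^k=\Omega(Q^{rn})$. For every dataset of
rank $k$ and every cluster, $\Pi\ne0$. If $\|\Pi w_0\|>\delta$, the
rule~\eqref{eq:learn} converges almost surely to a nonzero dual vector, which is a
positive multiple of a vector within distance $\delta$ of $\Pi w_0$.
\end{theorem}

In particular, starting vectors whose projections form a basis of the dual space,
once scaled up sufficiently, produce a basis of that space. Some condition beyond
$w_0\ne0$ is needed: for the dataset in our proof, a start in the span of the
sub-patterns never leaves that span. As in the original paper, the clusters here
have linear size, so this theorem and Theorem~\ref{th:main} concern different
regimes.

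\section{Analysis}\label{sec:analysis}

\subsection{Proof of Lemma~\ref{lem:clock}}\label{sec:prooflemma}
In this proof $Z$ and $u$ denote current values, a prime marks the value after the
next move, and $\E_*$ is expectation given the past. All quantities are frozen once
the process stops, which takes at most $M$ moves. The degrees are bounded, so each
socket lies in $O(1)$ groups. Hence $Z=O(N)$ and $Z'-Z=O(1)$.

The socket from which a move starts lies in no intact group. Indeed, a correct
neuron either was never noisy or has already lost a socket, and a cluster with one
free socket has no intact group. So a group can be broken only by the uniformly
drawn partner. A move of the other clock thus changes neither $Z$ nor $u$, while a
move of the clock $u$ gives
\[
\E_*Z'=(1-j/N)Z,\qquad (u')^j=qu^j,\qquad\text{where }q=(1-1/N)^j.
\]
Note that $0\le q-(1-j/N)\le j^2/N^2$.

(a) Since $\E_*Z'\le qZ$, the expectation of $Z/u^j$ never increases. This includes
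a move with $N=1$, after which $Z'=0$.

(b) Let $D=Z-Z^0u^j$, which starts at $0$ and is always $O(M)$. A move of the clock
$u$ gives $D'=qD+\Delta$, where $\Delta=Z'-qZ$ satisfies $\Delta=O(1)$ and
$\E_*\Delta=O(Z/N^2)=O(1/N)$. Therefore
\[
\E_*(D')^2\le D^2+O(M/N).
\]
Summing over $N=M,\dots,1$ gives $\E D^2=O(M\log M)$ at the end, and so
$D=o_P(M)$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}
Recall~\eqref{eq:forced} and write $\pi(z)=1-\rho(1-z)$. We have $F(z)<z$ on all of
$(0,1]$, because $F\le p_e$ everywhere and $\pi(p_e)<1$ gives $F(p_e)<p_e$.

Consider the moment when the process stops, and put $s=N/M=xy$. Every free neuron
socket now belongs to an intact group, and no cluster has exactly one free socket.
We count the free sockets from each side, using the binomial identity
\begin{equation}\label{eq:binom}
\sum_{j\ge2}(-1)^jj\binom djz^j=dz\big(1-(1-z)^{d-1}\big).
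\end{equation}
At $z=1$ the left side equals $d$ for every $d\ne1$. Taking $d$ to be the number of
free sockets of each cluster in turn, we obtain the second of the two counts
\[
N=\sum_jjA_j,\qquad N=\sum_{j\ge2}(-1)^jjB_j.
\]

\paragraph{Few errors remain.}
Apply Lemma~\ref{lem:clock}(b) to both counts. In the first,
$jA_j^0/M=p_e\lambda_j+o_P(1)$ by Chebyshev's inequality. In the second,
$B_j^0$ is the sum of $\binom dj$ over the cluster degrees $d$, and we
use~\eqref{eq:binom} with $z=x$. After division by $M$,
\begin{equation}\label{eq:fixed}
xy=p_e\,y\lambda(y)+o_P(1),\qquad xy=x\pi(x)+o_P(1).
\end{equation}
Fix $\varepsilon\in(0,1)$. On the compact set
$\{(x,y)\in[0,1]^2:xy\ge\varepsilon\}$, the continuous function
$|xy-p_ey\lambda(y)|+|xy-x\pi(x)|$ has no zero, since a zero would give
$x=p_e\lambda(\pi(x))=F(x)$. It therefore has a positive minimum there,
and~\eqref{eq:fixed} yields $\Pr(s\ge\varepsilon)\to0$. This is the first claim.

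\paragraph{No errors remain.}
Let $\lambda_2=0$, so that all neurons have degree at least three. By
Lemma~\ref{lem:clock}(a),
\[
K=\frac1M\Big(\sum_j\frac{jA_j}{y^j}+\frac{2B_2}{x^2}\Big)
\quad\text{satisfies}\quad\E K=O(1).
\]
From $N=\sum_{j\ge3}jA_j$ we get $s\le Ky^3$. Since $d\le2\binom d2$ for $d\ne1$, we
also have $N\le2B_2$, and so $s\le Kx^2$. Hence
\begin{equation}\label{eq:gap}
s^5\le(Ky^3)^2(Kx^2)^3=K^5s^6.
\end{equation}
Thus $0<s<\varepsilon$ forces $K>\varepsilon^{-1/5}$, and Markov's inequality gives
\[
\Pr(N>0)\le\Pr(s\ge\varepsilon)+\varepsilon^{1/5}\,\E K.
\]
Let $n\to\infty$ and then $\varepsilon\to0$. \qed

\begin{remark}\label{rem:Pc}
The case $P_c<1$ lies outside the theorem, but the same proof bounds the residual
noise. Suppose that each cluster socket $e$ is \emph{usable} ($\chi_e=1$, and
otherwise $\chi_e=0$) independently with probability $P_c$, and that a lone error is
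corrected if it is attached through a usable socket. Reveal these marks with the
noise, and allow move (Y) only from usable sockets. Count each cluster group once
for every usable socket in it, and add the unusable sockets as groups of size one.
A move still starts outside all intact groups, so Lemma~\ref{lem:clock} holds for
the new counts $\widehat B_j$. If $d_e$ is the number of free sockets in the cluster
of $e$, then
\[
\widehat B_1z+\sum_{j\ge2}(-1)^j\widehat B_jz^j
=\sum_{e\text{ free}}z\big(1-\chi_e(1-z)^{d_e-1}\big).
\]
At the end, this equals $N$ for $z=1$. At the start, it equals $Mz\pi(z)+o_P(M)$
coefficientwise, where now $\pi(z)=1-P_c\rho(1-z)$. So~\eqref{eq:fixed} holds again,
and compactness gives $s\le z^*\pi(z^*)+o_P(1)$, where $z^*$ is the largest fixed
point of $F$ in $[0,1]$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:two}}
Let $T$ count the cycles formed by two clusters and two noisy neurons of degree
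two. By (R3), neither neuron of such a cycle is ever corrected. There are
$\Theta(M^4)$ ways to choose the four vertices and their sockets, and each choice
is realized with probability $(1+o(1))p_e^2M^{-4}$. Hence $\E T=\Theta(1)$.

If the union of two such cycles has $v$ vertices, then it has at least $v$ edges,
because all its degrees are at least two. For each $v\le8$ there are $O(M^v)$
possible pairs of cycles, each present with probability $O(M^{-v})$. Hence
$\E T^2=O(1)$, and $\Pr(T>0)\ge(\E T)^2/\E T^2$ is bounded away from zero. \qed

\subsection{Proof of Theorem~\ref{th:cap}}
Extending each word of $\mathcal{Q}^k$ periodically to length $n$ gives $Q^k$
patterns of rank $k$. Conversely, in a dataset of rank $k$ some $k$ coordinates
determine the others, so there are at most $Q^k$ patterns. The sub-patterns span at
most $k<n_\ell$ dimensions, so $\Pi\ne0$.

Let $R$ bound the norms of the sub-patterns, and put
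\[
\delta_t=\eta\sqrt{n_\ell}\,\alpha_t\theta_t,\qquad
g_t=\alpha_th_t^2/\|w_t\|^2,\qquad \gamma_t=\prod_{i<t}(1+g_i)\ge1.
\]
The middle term of~\eqref{eq:learn} is orthogonal to $w_t$ and has norm at most
$\alpha_tR^2\|w_t\|$. The last term has norm at most $\delta_t$, and $\Pi\xi_t=0$.
Hence
\[
\|w_t\|-\delta_t\le\|w_{t+1}\|\le(1+\alpha_t^2R^4)\|w_t\|+\delta_t,\qquad
\Big\|\frac{\Pi w_{t+1}}{\gamma_{t+1}}-\frac{\Pi w_t}{\gamma_t}\Big\|\le\delta_t.
\]
By the first relation, $\|w_t\|$ is bounded by a deterministic constant $b$ and
converges. By the second, $\Pi w_t/\gamma_t$ converges and stays within $\delta$ of
$\Pi w_0$. Its norm is thus at least $c=\|\Pi w_0\|-\delta>0$, which also shows
inductively that $w_t\ne0$. It follows that $\gamma_t\le b/c$. So the nondecreasing
sequence $\gamma_t$ converges, and $\Pi w_t$ converges to a vector of the stated
form.

Both $\|w_t\|$ and $\|\Pi w_t\|$ converge, hence so does $\|w_t-\Pi w_t\|$. It
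remains to show that its limit is zero. From $\sum g_t\le\lim\gamma_t\le b/c$ we get
$\sum\alpha_th_t^2\le b^3/c$. The second moment matrix of the sub-patterns is
positive definite on their span, so
$\E[h_t^2\mid w_t]\ge\kappa\|w_t-\Pi w_t\|^2$ for some $\kappa>0$. Taking
expectations shows that $\sum\alpha_t\|w_t-\Pi w_t\|^2$ is almost surely finite.
Since $\sum\alpha_t=\infty$, the limit is zero. \qed

\section{Conclusions and Final Remarks}
The noise tolerance of a convolutional associative memory can be read off at the
moment when peeling stops. The fraction of unrevealed edges is then $xy$. Counting
these edges from the two sides gives the two halves of the density evolution
equation, and so $xy$ must be small. The same counts bound $xy$ by multiples of
$x^2$ and of $y^3$, which rules out small positive values because
$\frac12+\frac13<1$. With neurons of degree two the sum becomes
$\frac12+\frac12$, and complete recall does fail. We have not pursued rates of
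convergence, for which the longer classical arguments give more information.

\end{document}
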